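\documentclass{amsart}
\usepackage{amssymb,enumerate}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\tp}{\mathsf{T}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\DeclareMathOperator{\SRG}{SRG}
\DeclareMathOperator{\W}{W}
\DeclareMathOperator{\tr}{tr}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{example}{Example}

\begin{document}

\title{Recovering a Real Matrix from its Scaled Relative Graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The scaled relative graph (SRG) summarises a matrix by a region in the plane. We determine how much is lost in this summary. For almost every real $n\times n$ matrix $T$ with $n\geq3$, the real $n\times n$ matrices with the same SRG form exactly $2^{(n-1)(n-2)/2}$ orthogonal similarity classes. One further number, the Frobenius norm of $T^2$, identifies $T$ up to orthogonal similarity and transposition. The numerical range of $T$, or the SRG of $T^2$, can be used in its place. We also characterise the SRGs of real and complex matrices of a given size.
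\end{abstract}

\maketitle

\section{Introduction}

The scaled relative graph (SRG) of Ryu, Hannah and Yin \cite{RHY} records the gains and angles that an operator can produce. It is used to prove convergence of algorithms, and stability of feedback systems \cite{CFS}, by drawing pictures. Pates \cite{Pat} showed that the SRG of a linear operator is a numerical range in hyperbolic coordinates. He also showed that, outside dimension two, it makes no difference whether a real matrix acts on real or on complex vectors. This settles how to pass from a matrix to its SRG.

Here we ask whether one can go back. The connection with the numerical range suggests not, since for $n\geq3$ a typical numerical range is shared by a continuum of inequivalent $n\times n$ matrices, in both the real and the complex case. The same holds for the SRGs of complex matrices. However, the applications of the SRG mostly concern real matrices, and these behave differently.

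We show that the SRG determines almost every real matrix up to exactly $2^{(n-1)(n-2)/2}$ choices, once orthogonal changes of basis are factored out. We then show that a single extra number removes all of this ambiguity except transposition. In particular the SRG and the numerical range together determine the matrix in this sense, although for $n\geq4$ neither does so alone. To our knowledge reconstruction from the SRG has been studied only for $n=2$, by Lakos \cite[\S5.K]{Lak}, who calls the set the conformal range (see also \cite{HRY} for real $2\times2$ matrices). The closest result for general $n$ is that of Fortier Bourque and Ransford \cite{FR}. They prove that the singular values of $T-zI$, for all $z\in\C$, determine almost every complex matrix up to a bounded number of unitary similarity classes. For real matrices we need only the largest singular value, at $n^2+1$ real points $z$, and we obtain the exact number of classes.

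Section~\ref{sec:2} attaches a plane curve to the SRG and reviews what is known about such curves. The counting theorem is in Section~\ref{sec:31} and the uniqueness theorem is in Section~\ref{sec:32}. Section~\ref{sec:33} describes which sets occur as SRGs.

\section{Notation and preliminaries}\label{sec:2}

\subsection{Basic notation}

We fix $n\geq3$ and put
\[
m=\tfrac12n(n-1),\qquad \gamma=\tfrac12(n-1)(n-2)=m-(n-1).
\]
For a square matrix $T$, the operator norm is $\|T\|$, the Frobenius norm is $\|T\|_F$, the least singular value is $s_{\min}(T)$, and $\chi_T(\lambda)=\det(\lambda I-T)$. The numerical range $\W(T)$ is always taken over complex vectors. We write $S\sim T$ if $S=U^\tp TU$ for a real orthogonal $U$, and \emph{class} will mean an equivalence class for $\sim$. A matrix is \emph{cyclic} if all its complex eigenspaces have dimension one. Such a matrix has a cyclic vector, commutes only with polynomials in itself, and is determined up to similarity by its characteristic polynomial.

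A \emph{form} is a homogeneous polynomial $p(t,x,y)$. It is \emph{monic} if $p(1,0,0)=1$, and \emph{smooth} if $\nabla p$ has no zero in $\C^3\setminus\{0\}$. Smooth forms are irreducible over $\C$. The forms of degree $n$ that are not smooth are the zeros of a polynomial in the coefficients, the discriminant.

Dimension always means real dimension. We use two standard facts about semialgebraic sets \cite{BCR}. The union of a semialgebraic $k$-parameter family of sets of codimension at least $c$ has codimension at least $c-k$. A connected open subset of Euclidean space remains path connected when a semialgebraic set of codimension at least two is removed.

\subsection{The scaled relative graph}

The SRG of a square matrix $T$ is
\[
\SRG(T)=\{z\in\C:\ |z|=\|Tv\|,\ \operatorname{Re}z=\operatorname{Re}\langle Tv,v\rangle\text{ for some unit vector }v\}.
\]
For a real matrix of size at least three, real and complex vectors give the same set \cite[Theorem 2]{Pat}. If $z$ comes from $v$ and $\alpha\in\R$, then $|z-\alpha|=\|(T-\alpha I)v\|$. Hence
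\begin{equation}\label{eq:norm}
\|T-\alpha I\|=\max\{|z-\alpha|:z\in\SRG(T)\}.
\end{equation}
In the other direction, \cite[Theorem 1]{Pat} and its proof give, for $n\times n$ matrices,
\begin{equation}\label{eq:ann}
\SRG(T)=\bigcap_{\alpha\in\R}\{z:\ s_{\min}(T-\alpha I)\leq|z-\alpha|\leq\|T-\alpha I\|\}.
\end{equation}

\subsection{The curve of a matrix}

In analogy with Kippenhahn's treatment of the numerical range \cite{Kip} (compare \cite{Lak}), put
\[
M_T(t,x,y)=tI+x(T+T^*)+yT^*T,\qquad p_T=\det M_T.
\]
The form $p_T$ is real and monic, and its coefficient of $t^{n-1}y$ is $\|T\|_F^2$. Let $q=x^2-ty$. For all $\lambda,s\in\C$,
\begin{equation}\label{eq:key}
M_T(\lambda^2-s,-\lambda,1)=(T^*-\lambda I)(T-\lambda I)-sI,\qquad q(\lambda^2-s,-\lambda,1)=s.
\end{equation}
So knowing $p_T$ is the same as knowing the singular values of $T-\alpha I$ for all real $\alpha$. In particular $p_{T^\tp}=p_T$, and $p_T$ determines $\SRG(T)$ by \eqref{eq:ann}.

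There is a partial converse. Suppose that $p_T$ is irreducible, that $S$ is $k\times k$, and that $\|S-\alpha I\|=\|T-\alpha I\|$ for more than $kn$ real $\alpha$. The points $(\alpha^2-\|T-\alpha I\|^2,-\alpha,1)$ are zeros of both $p_S$ and $p_T$, so $p_T$ divides $p_S$ by B\'ezout's theorem.

We call $T$ \emph{regular} if $p_T$ is smooth. By \eqref{eq:norm} and the last paragraph, if $T$ is regular and $S$ has the same size, then
\begin{equation}\label{eq:equiv}
\SRG(S)=\SRG(T)\iff p_S=p_T.
\end{equation}
If $M_T$ has nullity at least two at some point, then all its cofactors vanish there, and so does $\nabla p_T$. Therefore
\begin{equation}\label{eq:null}
T\text{ regular}\ \Longrightarrow\ \dim\ker M_T(\xi)\leq1\text{ for all }\xi\in\C^3\setminus\{0\}.
\end{equation}
Taking $s=0$ in \eqref{eq:key} shows that regular matrices are cyclic.

The difference between real and complex matrices appears on the conic $q=0$. For a form $p$, let $\rho(p)$ be the polynomial $p(\lambda^2,-\lambda,1)$. By \eqref{eq:key}, $\rho(p_T)=\chi_{T^*}\chi_T$, which is a square when $T$ is real. We therefore define
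\[
\cP=\{p:\ p\text{ is a real form of degree $n$, and }\rho(p)=\chi^2\text{ with $\chi$ real, monic, of degree }n\}.
\]
Every $p\in\cP$ is monic. On real forms of degree $n$, the map $\rho$ is onto the real polynomials of degree at most $2n$, and its kernel consists of the multiples of $q$. Fix a linear right inverse $\iota$. Each $p\in\cP$ can be written uniquely as
\[
p=\iota(\chi^2)+qr,
\]
where $r$ is a real form of degree $n-2$. We use $(\chi,r)$ to identify $\cP$ with $\R^{n+m}$. In these coordinates
\[
\Phi:\R^{n\times n}\to\cP,\qquad\Phi(T)=p_T,
\]
is a polynomial map.

\subsection{Hyperbolic forms}\label{sec:24}

A real monic form is \emph{hyperbolic} if $t\mapsto p(t,x,y)$ has only real roots for every real $(x,y)$. It is \emph{strictly hyperbolic} if these roots are also distinct for $(x,y)\neq0$. Every $p_T$ is hyperbolic, and by \eqref{eq:null} strictly so when $T$ is regular. The following two results will be used only in Section~\ref{sec:33}.
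\begin{enumerate}[i)]
\item A hyperbolic form of degree $n$ equals $\det(tI+xB+yC)$ for some real symmetric $n\times n$ matrices $B,C$ \cite{HV,LPR}.
\item Let $B,C$ be real symmetric, and let $Q(\alpha)=\alpha^2I-\alpha B+C$ be positive semidefinite for all real $\alpha$. By the matrix Fej\'er--Riesz theorem, $Q(\alpha)=(\alpha U-V)^*(\alpha U-V)$ for some square matrices $U,V$. These can be chosen real if all roots of $\det Q$ have even multiplicity (\cite{HaS}; see \cite[Corollary 4.2]{GW}).
\end{enumerate}

For a smooth form, there are $2^\gamma$ inequivalent representations in i). This was derived from Vinnikov's work \cite{Vin} by Plaumann, Sturmfels and Vinzant \cite[Theorem 4.2]{PSV}, using theta characteristics. Together with ii) it accounts for the number in Theorem~\ref{thm:1}. We will obtain that number directly, because Theorem~\ref{thm:2} needs more: an explicit description of one fibre of $\Phi$, and a path from that fibre to every other regular one.

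The idea of treating a determinantal map as a covering of a connected set of smooth forms is taken from Leykin and Plaumann \cite{LP}, who build their paths with the differential operators of Nuij \cite{Nui}. Those operators do not preserve $\cP$, so we will need a different one.

\section{Results}

\subsection{The real matrices with a given SRG}\label{sec:31}

Every real matrix is orthogonally similar to $D+K$, with $D$ diagonal and $K$ skew-symmetric. We will see that when $K$ is small, the SRG depends to leading order only on $D$ and the squares of the entries of $K$. This leaves $m$ signs undetermined, of which $n-1$ can be absorbed by reversing basis vectors. The next theorem shows that the resulting count is exact, and that it persists however far $T$ is from being symmetric.

\begin{theorem}\label{thm:1}
Almost every $T\in\R^{n\times n}$ is regular. If $T\in\R^{n\times n}$ is regular, then
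\[
\{S\in\R^{n\times n}:\SRG(S)=\SRG(T)\}
\]
consists of exactly $2^{(n-1)(n-2)/2}$ orthogonal similarity classes. Moreover:
\begin{enumerate}[i)]
\item a matrix $S\in\R^{n\times n}$ belongs to this set as soon as $\|S-\alpha I\|=\|T-\alpha I\|$ for $n^2+1$ distinct real $\alpha$;
\item every member of the set is similar to $T$;
\item no member of the set is orthogonally similar to its own transpose.
\end{enumerate}
\end{theorem}

Three examples come before the proof.

\begin{example}[Dimension three]
For $n=3$ there are two classes, and by iii) they are those of $T$ and $T^\tp$. So the SRG of a regular real $3\times3$ matrix determines $\|h(T)\|$ for every polynomial $h$. For $n=4$, $5$ and $6$ there are $8$, $64$ and $1024$ classes.
\end{example}

\begin{example}[Infinite ambiguity]
Some hypothesis on $T$ is needed. The matrices
\[
\begin{bmatrix}0&1\\0&0\end{bmatrix}\oplus\begin{bmatrix}a&-b\\b&a\end{bmatrix},\qquad|a+ib-i/2|\leq1/2,
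\]
all have the same SRG. Indeed the SRG of the first block on $\C^2$ is the pair of disks $|z\pm i/2|\leq1/2$ \cite[\S3.2]{Pat}, so the second block does not alter the radii in \eqref{eq:ann}.

It is also essential that the matrices are real. For complex $T$ the form $p_T$ has $n(n+3)/2$ free real coefficients. So for almost every $T$, the set $\{S\in\C^{n\times n}:p_S=p_T\}$ has dimension at least $2n^2-n(n+3)/2=n^2-1+\gamma$. A unitary similarity class has dimension at most $n^2-1$.
\end{example}

\begin{example}[Comparison with the numerical range]\label{ex:3}
Let $T$ be real, with symmetric part $D$ and skew-symmetric part $K$. The support function of $\W(T)$ is given by the extreme eigenvalues of the Hermitian matrices $xD+iyK$. Hence $\W(T)$ is determined by the monic form
\[
k_T=\det(tI+xD+iyK).
\]
This is even in $y$, so it has $\lfloor(n+2)^2/4\rfloor-1<n^2-m$ free coefficients. Classes have dimension at most $m$. Thus almost every real matrix shares its numerical range with a continuum of classes.
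\end{example}

The proof of Theorem~\ref{thm:1} uses four lemmas. The first two will provide paths of smooth forms in $\cP$. Let $\cS$ be the open subset of $\cP$ consisting of strictly hyperbolic forms. Let $\cE$ be the set of $T\in\R^{n\times n}$ for which there is a real $\xi\neq0$ such that either $\dim\ker M_T(\xi)\geq3$, or $\dim\ker M_T(\xi)\geq2$ and $q(\xi)=0$.

\begin{lemma}\label{lem:1}
The set $\cE$ has codimension at least two. If $T\in\R^{n\times n}\setminus\cE$, then
\[
p_T-\varepsilon q\,\partial_t^2p_T\in\cS\qquad\text{for every }\varepsilon>0.
\]
\end{lemma}

\begin{proof}
Let $T\in\cE$. By \eqref{eq:key}, either $T+T^\tp$ has a triple eigenvalue, or for some real $\alpha$ the matrix $T-\alpha I$ has a triple singular value or has rank at most $n-2$. Real symmetric matrices with a triple eigenvalue have codimension five. By the polar decomposition, matrices with a triple singular value have codimension at least five. Matrices of rank at most $n-2$ have codimension four. Allowing for the parameter $\alpha$ leaves codimension at least three.

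Now let $T\notin\cE$. Adding a multiple of $q$ preserves $\cP$, so we only need to check strict hyperbolicity. Fix a real $(x,y)\neq0$ and put $\varphi(t)=p_T(t,x,y)$. The roots of $\varphi$ are real and at most double. Hence $\varphi'$ has simple real roots $c_1>\dots>c_{n-1}$, and
\[
(-1)^k\varphi(c_k)\geq0,\qquad(-1)^k\varphi''(c_k)<0.
\]
The function $t\mapsto q(t,x,y)$ is affine and not identically zero. It is nonnegative at each root of $\varphi$: this follows from \eqref{eq:key} and homogeneity if $y\neq0$, and from $q=x^2$ if $y=0$. It is therefore positive strictly between two roots. It is also positive at a double root, because $T\notin\cE$. So it is positive at every $c_k$.

It follows that $\psi=\varphi-\varepsilon q\varphi''$ satisfies $(-1)^k\psi(c_k)>0$ for all $k$. Since $\psi$ is monic of degree $n$, it has $n$ distinct real roots.
\end{proof}

\begin{lemma}\label{lem:2}
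The forms in $\cS$ that are not smooth have codimension at least two in $\cP$.
\end{lemma}

\begin{proof}
Let $p=\iota(\chi^2)+qr\in\cS$ satisfy $\nabla p(\xi)=0$ with $\xi\neq0$. By strict hyperbolicity $\xi$ is not a multiple of a real vector. So $\xi$ and $\bar\xi$ are distinct singular points of the projective curve $p=0$.

\emph{Case 1: $n=3$.} The real line through $\xi$ and $\bar\xi$ meets the cubic with multiplicity at least four, and so is a component. Thus $p=\ell c$, where $\ell$ and $c$ are real monic forms of degrees one and two, and $\rho(\ell)\rho(c)=\chi^2$. Since $\rho$ is injective on linear forms, each $\chi$ allows finitely many $\ell$. Then $c$ is determined up to adding a multiple of $q$. These forms make up a set of dimension at most $3+1$, whereas $\dim\cP=6$.

\emph{Case 2: $n\geq4$ and $q(\xi)=0$.} We can take $\xi=(\lambda^2,-\lambda,1)$, where $\lambda$ is a nonreal root of $\chi$. Each $\chi$ allows finitely many $\lambda$. The equation $\partial_tp(\xi)=0$ then prescribes the value $r(\xi)$. The real-linear map $r\mapsto r(\xi)$ is onto $\C$, so this imposes two conditions on $r$.

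\emph{Case 3: $n\geq4$ and $q(\xi)\neq0$.} The projective point $\xi$ depends on four real parameters. It is therefore enough to show that, for fixed $\xi$, the equation $\nabla p(\xi)=0$ defines a set of codimension at least six.

Choose real linear coordinates $(u,v,w)$ in which $\xi=(1,i,0)$. A real form $h=h_0(u,v)+wh_1(u,v)+\cdots$ of degree $k\geq2$ satisfies $\nabla h(\xi)=0$ exactly when $(u^2+v^2)^2$ divides $h_0$ and $u^2+v^2$ divides $h_1$. So $h\mapsto\nabla h(\xi)$ has real rank six if $k\geq3$, and five if $k=2$. Since $q(\xi)\neq0$, Euler's identity shows that $r\mapsto\nabla(qr)(\xi)$ and $r\mapsto\nabla r(\xi)$ have the same kernel. For $n\geq5$ we get six independent conditions on $r$ for each $\chi$, as required.

For $n=4$ we get five conditions on $r$, and we need one on $\chi$. Let $L$ be a nonzero real-linear functional on $\C^3$ that annihilates every $\nabla(qr)(\xi)$. On real quartic forms, the functional $h\mapsto L(\nabla h(\xi))$ is nonzero and vanishes on $\ker\rho$. So it equals $L'\circ\rho$ for a nonzero functional $L'$ on the polynomials of degree at most eight. Now $\nabla p(\xi)=0$ implies $L'(\chi^2)=0$. This is a nontrivial polynomial condition on $\chi$, because the polynomials $(\lambda-a)^8$, $a\in\R$, span the domain of $L'$.
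\end{proof}

The third lemma says that a regular matrix cannot be moved infinitesimally out of its class without changing $p_T$.

\begin{lemma}\label{lem:3}
If $T\in\R^{n\times n}$ is regular, then the kernel of the derivative of $\Phi$ at $T$ is $\{TX-XT:X\in\R^{n\times n},\ X^\tp=-X\}$.
\end{lemma}

\begin{proof}
These directions are tangent to the class of $T$, so they lie in the kernel. Conversely let $\dot T$ lie in the kernel. For $(x,y)\in\C^2\setminus\{0\}$ let $N=M_T(0,x,y)$, and let $\dot N$ be its derivative in the direction $\dot T$. Both are complex symmetric. The characteristic polynomial of $N$ is stationary, hence so are the traces of its powers, and
\begin{equation}\label{eq:trace}
\tr(N^k\dot N)=0,\qquad k=0,\dots,n-1.
\end{equation}

By \eqref{eq:null}, $N$ is cyclic. So $I,\dots,N^{n-1}$ are independent, and the symmetric solutions $\dot N$ of \eqref{eq:trace} form a space of complex dimension $m$. The map $X\mapsto NX-XN$ sends complex skew-symmetric matrices into this space. It is injective, since any matrix commuting with $N$ is a polynomial in $N$ and thus symmetric. Hence there is a unique skew-symmetric $X(x,y)$ with
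\[
\dot N=NX-XN.
\]
By Cramer's rule $X(x,y)$ is holomorphic, and by uniqueness it is homogeneous of degree zero. It is therefore a holomorphic function on the Riemann sphere, and so is constant. Uniqueness at a real point shows that it is real.

Put $Y=\dot T-(TX-XT)$. The derivatives of $T+T^\tp$ and $T^\tp T$ in the direction $Y$ vanish, which means that $Y^\tp=-Y$ and $T^\tp Y=YT$. We finish with an observation of Taussky and Zassenhaus \cite{TZ}. If $v$ is a cyclic vector for $T$, then $(T^jv)^\tp Y(T^kv)=v^\tp YT^{j+k}v$ is symmetric in $j$ and $k$. So $Y$ is also symmetric, and $Y=0$.
\end{proof}

The last lemma describes fibres near a diagonal matrix. A \emph{sign pattern} is a choice of $\sigma_{jk}=\sigma_{kj}\in\{\pm1\}$ for $j\neq k$. For skew-symmetric $K$, we write $\sigma\circ K$ for the skew-symmetric matrix with entries $\sigma_{jk}K_{jk}$.

\begin{lemma}\label{lem:4}
Let $D$ be real and diagonal with distinct entries $d_1,\dots,d_n$. Let $K_0$ be real and skew-symmetric with no zero off the diagonal. For all $\varepsilon\neq0$ and real skew-symmetric $K$ with $(\varepsilon,K)$ close enough to $(0,K_0)$:
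\begin{enumerate}[i)]
\item the equation $p_{D+\varepsilon K'}=p_{D+\varepsilon K}$ has exactly $2^m$ real skew-symmetric solutions $K'$, and these can be indexed by the sign patterns so that $K_\sigma\to\sigma\circ K_0$ as $(\varepsilon,K)\to(0,K_0)$;
\item $\Phi$ is a submersion at $D+\varepsilon K$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $p_D=\ell_1\cdots\ell_n$, where $\ell_j=t+2d_jx+d_j^2y$. The line $\ell_j=0$ contains the $n$ distinct points
\[
\xi_{jk}=\bigl(d_jd_k,\,-\tfrac12(d_j+d_k),\,1\bigr),\qquad k=1,\dots,n.
\]
Let $\Lambda(p)\in\R^{n+m}$ list the coefficients of $1,t,\dots,t^{n-1}$ in $p(t,1,0)$, followed by the values $p(\xi_{jk})$ for $j<k$.

We claim that $\Lambda$ is a local coordinate system on $\cP$ at $p_D$. A tangent vector $\dot p$ satisfies $\rho(\dot p)=2\chi_D\dot\chi$ with $\deg\dot\chi<n$. So $\dot p$ vanishes at $(1,0,0)$ and at each $\xi_{jj}$. If $\Lambda(\dot p)=0$, then $\dot p$ also vanishes on the line $y=0$ and at all the other $\xi_{jk}$. It then has $n+1$ zeros on each line $\ell_j=0$, and so is a constant multiple of $p_D$. As $\dot p(1,0,0)=0$, we get $\dot p=0$. The claim follows from the inverse function theorem.

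Next,
\[
M_{D+K}(\xi_{jk})=(D-d_jI)(D-d_kI)+(DK-KD)-K^2.
\]
The first term is diagonal, and its diagonal vanishes exactly in positions $j$ and $k$. The second has $(a,b)$ entry $(d_a-d_b)K_{ab}$. For $j<k$, expanding the determinant gives
\[
p_{D+K}(\xi_{jk})=c_{jk}K_{jk}^2+O(\|K\|^3),\qquad c_{jk}=-(d_j-d_k)^2\prod_{l\neq j,k}(d_l-d_j)(d_l-d_k)\neq0.
\]
So $H_{jk}(\varepsilon,K)=p_{D+\varepsilon K}(\xi_{jk})/(c_{jk}\varepsilon^2)$ is a polynomial, and $H_{jk}(0,K)=K_{jk}^2$.

Any solution in i) has $\|K'\|_F=\|K\|_F$, since $p_T$ determines $\|T\|_F$. We may therefore confine $K$ and $K'$ to the closed ball of radius $2\|K_0\|_F$. For small $\varepsilon$ both forms then lie in a neighbourhood of $p_D$ on which $\Lambda$ is injective. They agree on $y=0$, so the equation in i) is equivalent to
\[
H(\varepsilon,K')=H(\varepsilon,K).
\]
At $(\varepsilon,K)=(0,K_0)$ the solutions of this equation are the $2^m$ matrices $\sigma\circ K_0$. At each of them the derivative with respect to $K'$ is invertible. The implicit function theorem and the compactness of the ball give i).

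For ii), consider $(D',K')\mapsto\Lambda(p_{D'+\varepsilon K'})$ with $D'$ diagonal. Its derivative at $(D,K)$ is block triangular. The first diagonal block is invertible because the $d_j$ are distinct, and the second because $\partial_KH$ is invertible.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:1}]
\emph{Regular matrices.} By Lemma~\ref{lem:1} the open set $\cS$ is nonempty, and by Lemma~\ref{lem:2} it contains a smooth form. So the discriminant is a nonzero polynomial on $\cP$. By Lemma~\ref{lem:4}~ii) the image of $\Phi$ has interior points. Hence the discriminant of $p_T$ is a nonzero polynomial in $T$, and almost every real $T$ is regular.

\emph{A covering.} Suppose that an orthogonal $U$ commutes with a regular $T$. It then commutes with $T^\tp$, so its complex eigenspaces are invariant under $M_T$. A proper eigenspace would give a factor of $p_T$, so $U=\pm I$. Thus the compact group $O(n)/\{\pm I\}$ acts freely on the open set of regular real matrices. The quotient $\cM$ is a real analytic manifold of dimension $n^2-m=\dim\cP$.

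Let $\cP_{\mathrm{sm}}$ be the set of smooth forms in $\cP$. By Lemma~\ref{lem:3}, the induced map $\Phi:\cM\to\cP_{\mathrm{sm}}$ is a local analytic diffeomorphism. It is proper, since $\|T\|_F^2$ is a coefficient of $p_T$. Its image $\cB$ is therefore open and closed in $\cP_{\mathrm{sm}}$, and $\Phi:\cM\to\cB$ is a covering with finite fibres.

\emph{The base is connected.} Let $T_0,T_1$ be regular real matrices. By \eqref{eq:null} they are not in $\cE$, so by Lemma~\ref{lem:1} they can be joined by a path $T_s$ that avoids $\cE$. Consider the forms
\[
p_{T_s}-\varepsilon q\,\partial_t^2p_{T_s}
\]
as $(s,\varepsilon)$ runs along the segments from $(0,0)$ to $(0,1)$, to $(1,1)$, to $(1,0)$. By Lemma~\ref{lem:1} this is a path in $\cS$ from $p_{T_0}$ to $p_{T_1}$. By Lemma~\ref{lem:2} these two forms are also joined by a path in $\cP_{\mathrm{sm}}$. That path stays in $\cB$, which is open and closed in $\cP_{\mathrm{sm}}$. So $\cB$ is connected, and all fibres of the covering have the same size.

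\emph{One fibre.} Regularity is invariant under $\sim$ and holds almost everywhere. So there is a diagonal $D$ with distinct entries such that $D+K$ is regular for some skew-symmetric $K$, and hence for almost every such $K$. Take any $K_0$ as in Lemma~\ref{lem:4}. We can choose $(\varepsilon,K)$, with $\varepsilon\neq0$ and arbitrarily close to $(0,K_0)$, so that
\begin{equation}\label{eq:star}
T_\star=D+\varepsilon K
\end{equation}
is regular.

If $S$ is real and $p_S=p_{T_\star}$, then setting $y=0$ shows that the symmetric part of $S$ has the same eigenvalues as $D$. So $S\sim D+\varepsilon K_\sigma$ for some $\sigma$. An orthogonal similarity between two of these $2^m$ matrices commutes with $D$, and so is diagonal with entries $\pm1$. No $K_\sigma$ has a zero off the diagonal, so each class contains exactly $2^{n-1}$ of them. The fibre therefore has $2^{m-(n-1)}=2^\gamma$ points. By \eqref{eq:equiv} this proves the count.

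\emph{Statements i)--iii).} Statement i) is the B\'ezout argument preceding \eqref{eq:equiv}. For ii), if $p_S=p_T$ then $\chi_S^2=\chi_T^2$, and both matrices are regular and hence cyclic. For iii), transposition is a deck transformation of the covering, so its fixed points form a union of components of $\cM$. Every component meets the fibre over $p_{T_\star}$, and it is enough to show that this fibre contains no fixed point. The product $(K_\sigma)_{12}(K_\sigma)_{23}(K_\sigma)_{31}$ is nonzero. It is preserved by diagonal orthogonal similarities, but changes sign under transposition.
\end{proof}

\subsection{Unique reconstruction}\label{sec:32}

The SRG cannot distinguish $T$ from $T^\tp$, and neither can the numerical range or the norms of powers. Theorem~\ref{thm:1} leaves $2^{\gamma-1}$ such pairs of classes. We now show that a single number tells all of these pairs apart.

\begin{theorem}\label{thm:2}
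Almost every $T\in\R^{n\times n}$ has the following property. For every $S\in\R^{n\times n}$ with $\SRG(S)=\SRG(T)$, these statements are equivalent:
\begin{enumerate}[i)]
\item $S\sim T$ or $S\sim T^\tp$;
\item $\|S^2\|_F=\|T^2\|_F$;
\item $\SRG(S^2)=\SRG(T^2)$;
\item $\W(S)=\W(T)$.
\end{enumerate}
\end{theorem}

\begin{example}[Equal SRGs with very different squares]
For $\delta>0$ let
\[
T=\begin{bmatrix}0&1&0&0\\0&0&\delta^2&0\\0&0&0&1\\0&0&0&0\end{bmatrix},\qquad
S=\begin{bmatrix}0&\delta&0&\delta^2-1\\0&0&1&0\\0&0&0&\delta\\0&0&0&0\end{bmatrix}.
\]
Conjugation by $\operatorname{diag}(1,-1,1,-1)$ changes the sign of both matrices, so $p_S$ and $p_T$ are even in $x$. Both matrices have singular values $1,1,\delta^2,0$, and $\det(S+S^\tp)=\det(T+T^\tp)=1$. Hence
\[
p_S-p_T=x^2(c_0t^2+c_1ty+c_2y^2).
\]
Both matrices are nilpotent, so $\rho(p_S-p_T)=0$, which forces $c_0=c_1=c_2=0$. Thus $\SRG(S)=\SRG(T)$. However $S^2=\delta^{-1}T^2\neq0$. So the SRG does not determine the norm of the square, even up to a constant factor.
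\end{example}

\begin{proof}[Proof of Theorem~\ref{thm:2}]
Clearly i) implies the other statements. We assume that $T$ is regular, so that $p_S=p_T$. For a real matrix $T$ with symmetric part $D$ and skew-symmetric part $K$, put $\tau(T)=\tr K^4$. With $b=\tr D^2K^2$ and $c=\tr DKDK$, direct expansion gives
\begin{align*}
\tr T^4&=\tr D^4+\tr K^4+4b+2c,\\
\tr(T^\tp T)^2&=\tr D^4+\tr K^4-4b+2c,\\
\|T^2\|_F^2&=\tr D^4+\tr K^4-2c.
\end{align*}
Therefore
\[
2\|T^2\|_F^2=4\tau(T)+4\tr D^4-\tr T^4-\tr(T^\tp T)^2.
\]
The form $p_T$ determines the eigenvalues of $D$, $T$ and $T^\tp T$, and hence the last three terms. So ii) is equivalent to $\tau(S)=\tau(T)$.

\emph{ii)$\,\Rightarrow\,$i).} We first prove this on one fibre. Call a sign pattern \emph{trivial} if $\sigma_{jk}=e_0e_je_k$ for some signs $e_0,e_1,\dots,e_n$. We claim that if $\tau(\sigma\circ K)=\tau(K)$ for all skew-symmetric $K$, then $\sigma$ is trivial.

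In the sum $\tr K^4=\sum K_{ij}K_{jk}K_{kl}K_{li}$, the nonzero terms with a repeated index are products of squares, and are unaffected by $\sigma$. The other terms contribute one monomial, with coefficient $\pm8$, for each $4$-cycle on $\{1,\dots,n\}$. So the product of $\sigma$ around every $4$-cycle is $1$. After multiplying $\sigma$ by a trivial pattern we may assume that $\sigma_{1j}=1$ for all $j\geq2$. The cycle $(1,j,k,l)$ then gives $\sigma_{jk}=\sigma_{kl}$ for distinct $j,k,l\geq2$. Hence all $\sigma_{jk}$ with $j,k\geq2$ have a common value $e_0$. Taking $e_1=e_0$ and $e_2=\dots=e_n=1$ proves the claim.

By the claim we can choose $K_0$ in Lemma~\ref{lem:4}, outside finitely many proper algebraic sets, so that $\tau(\sigma\circ K_0)\neq\tau(\sigma'\circ K_0)$ whenever $\sigma\sigma'$ is not trivial. Choose a regular $T_\star$ as in \eqref{eq:star}, with $(\varepsilon,K)$ so close to $(0,K_0)$ that the same inequalities hold between the numbers $\tau(K_\sigma)$. Suppose instead that $\sigma\sigma'$ is trivial, and let $E=\operatorname{diag}(e_1,\dots,e_n)$. Then $e_0EK_\sigma E$ is a solution in Lemma~\ref{lem:4}~i) close to $\sigma'\circ K_0$, so it equals $K_{\sigma'}$. Thus $D+\varepsilon K_{\sigma'}$ is orthogonally similar to $D+\varepsilon K_\sigma$ or to its transpose. We conclude that two classes over $p_{T_\star}$ with the same value of $\tau$ are equal or are transposes of each other.

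Now consider
\[
\mathcal Z=\{(A,B)\in\cM\times\cM:\ \Phi(A)=\Phi(B),\ B\neq A,\ B\neq A^\tp\}.
\]
If $\mathcal Z$ is empty there is nothing to prove. Otherwise it is a finite analytic covering of the connected manifold $\cB$, so each of its components contains a point over $p_{T_\star}$. The analytic function $\tau(A)-\tau(B)$ is nonzero at all such points. Its zero set therefore has measure zero in $\mathcal Z$. The projection $(A,B)\mapsto A$ is a local diffeomorphism, and the quotient map onto $\cM$ is a submersion. Hence the regular $T$ for which some $S$ satisfies ii) but not i) form a set of measure zero.

\emph{iii)$\,\Rightarrow\,$ii).} Squaring is an open map near $I$, so the discriminant of $p_{T^2}$ is a nonzero polynomial in $T$. Thus $T^2$ is regular for almost every $T$. In that case iii) and \eqref{eq:equiv} give $p_{S^2}=p_{T^2}$, which implies ii).

\emph{iv)$\,\Rightarrow\,$ii).} We first show that the form $k_T$ of Example~\ref{ex:3} is irreducible over $\C$ for almost every $T$. The reducible forms make up an algebraic set, so one example suffices. Take $D=\operatorname{diag}(d_1,\dots,d_n)$ with $d_1<\dots<d_n$. Let $K_{1j}=-K_{j1}=1$ for $j\geq2$, and let the other entries of $K$ be zero. Then $k_T=F-y^2G$, where
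\[
F=\prod_j(t+d_jx),\qquad G=\sum_{j\geq2}\ \prod_{l\neq1,j}(t+d_lx).
\]
The form $F$ has no repeated factor, and $G(-d_j,1)\neq0$ for every $j$. So $k_T$ is a primitive polynomial in $y$, and is irreducible by Eisenstein's criterion.

If iv) holds, then $k_S$ and $k_T$ have the same largest root $t$ for each real $(x,y)$. When $k_T$ is irreducible, B\'ezout's theorem gives $k_S=k_T$. Setting $x=0$ shows that the skew-symmetric parts of $S$ and $T$ have the same eigenvalues, so $\tau(S)=\tau(T)$.
\end{proof}

\subsection{The possible shapes}\label{sec:33}

It remains to say which sets arise at all. Helton and Spitkovsky \cite{HeS} answered the corresponding question for the numerical range using fact i) of Section~\ref{sec:24}. Their method applies to the SRG once fact ii) is added. They also found that every numerical range is that of a complex symmetric matrix of the same size. By contrast, realising an SRG with a real matrix usually doubles the size.

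Call a real monic form $p$ of degree $n$ \emph{admissible} if, for every real $\alpha$, all roots of $s\mapsto p(\alpha^2-s,-\alpha,1)$ are real and nonnegative. Write $a_p(\alpha)$ and $b_p(\alpha)$ for the least and greatest of these roots.

\begin{theorem}\label{thm:3}
A set is the SRG of a complex $n\times n$ matrix if and only if it equals
\[
\bigcap_{\alpha\in\R}\{z:\ a_p(\alpha)\leq|z-\alpha|^2\leq b_p(\alpha)\}
\]
for some admissible $p$. It is the SRG of a real $n\times n$ matrix if and only if $p$ can also be chosen in $\cP$. For almost every $T\in\C^{n\times n}$, the smallest real matrix with the same SRG as $T$ has size $2n$.
\end{theorem}

\begin{proof}
Necessity follows from \eqref{eq:ann} and \eqref{eq:key} with $p=p_T$. Conversely, let $p$ be admissible. The roots of $t\mapsto p(t,x,y)$ are real for $y\neq0$ by homogeneity, and for $y=0$ by continuity. Fact i) gives $p=\det(tI+xB+yC)$. By admissibility $Q(\alpha)=\alpha^2I-\alpha B+C$ is positive semidefinite, and $\det Q=\rho(p)$. Fact ii) gives $Q(\alpha)=(\alpha U-V)^*(\alpha U-V)$, with $U$ and $V$ real if $p\in\cP$. Comparing coefficients shows that $U$ is unitary, and that $T=U^*V$ satisfies $T+T^*=B$ and $T^*T=C$. So $p_T=p$, and \eqref{eq:ann} applies.

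By Theorem~\ref{thm:1}, the discriminant of $p_T$ is a nonzero polynomial in the real and imaginary parts of $T$. So for almost every complex $T$, the form $p_T$ is irreducible and $\chi_{T^*}\chi_T$ has $2n$ distinct roots. Let $S$ be a real matrix with the same SRG. The argument preceding \eqref{eq:equiv} shows that $p_T$ divides $p_S$. Then $\chi_{T^*}\chi_T$ divides $\chi_S^2$, so $S$ has at least $2n$ distinct eigenvalues. Size $2n$ is attained by regarding $T$ as a real-linear map on $\C^n=\R^{2n}$ with inner product $\operatorname{Re}\langle\cdot,\cdot\rangle$.
\end{proof}

\section{Conclusions}

The SRG of a typical real matrix fixes the matrix, up to an orthogonal change of basis, apart from $(n-1)(n-2)/2$ binary choices. The Frobenius norm of the square, the SRG of the square, or the numerical range settles all of these except transposition. The proofs identify the choices as signs for nearly symmetric matrices, and carry this description to all regular matrices along a covering with connected base. Regularity is an explicit algebraic condition. We have not found a similarly explicit description of the exceptional set in Theorem~\ref{thm:2}.

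\end{document}
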